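# Separating Manifold Constraints from Weight Decay: An Exponential Gap for Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping the weights on a norm sphere has become a common replacement for weight decay in Muon training. For scale-invariant losses, the two are often regarded as equivalent up to a change of learning-rate schedule. We prove that their worst-case complexities are exponentially far apart. On smooth scale-invariant losses, sphere-constrained Muon finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ steps. Muon with weight decay needs $\exp(\Theta(1/\varepsilon))$ steps under the best prescribed schedule of bounded memory. This class contains every schedule without momentum, and the usual warmup-and-decay schedules with fixed heavy-ball or Nesterov momentum. The lower bound holds with exact gradients, for the matrix sign and for any number of Newton–Schulz steps. It disappears when orthogonalization is removed. We also show that rotational equilibrium can fail: the rotation per step can stay bounded away from zero however small the learning rate and weight decay are. Finally, a momentum window that grows polynomially with the training horizon restores a polynomial rate.

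## 1 Introduction

Muon [2] updates a weight matrix along its orthogonalized momentum. Several recent methods also return the matrix to a Frobenius or spectral sphere after each step [1, 3, 4]. An et al. [1] introduced one such method, MACRO, to study what the constraint contributes. They found that it governs the rotation of the weights and makes weight decay unnecessary.

The converse has remained unclear, and three lines of evidence suggest that weight decay could make the constraint unnecessary too. First, in noise-dominated models, weight decay drives the rotation angle to an equilibrium determined by the hyperparameters [3, 5]. Second, on scale-invariant losses, each method can reproduce the other through a learning rate computed from the current weights [6, 7]. Third, gradient descent attains polynomial rates on such losses without any constraint [10, 11].

None of these results gives a guarantee for Muon under a schedule fixed before training. The missing quantity is the cosine between the weight and its orthogonalized update, which An et al. isolate in their analysis of rotation. On a sphere, the retraction discards this radial component. Without the retraction, it accumulates in the norm and changes every later step. We therefore ask:

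> *Can a schedule of learning rates and weight decay provide the guarantees of a manifold constraint?*

For bounded memory the answer is no, by an exponential margin. Our contributions are as follows.

1. **Exponential Separation (Section 3).** After $T$ steps, the best worst-case gradient norm for Muon with weight decay is $\Theta(1/\log T)$. On the same losses, a sphere constraint gives $O(T^{-1/2})$. The hard instances need only two rows and $O(\log T)$ columns.
2. **Radial Drift Effect (Section 4.1).** Orthogonalization causes the gap. Normalized gradient descent has no gap, and one Newton–Schulz step creates it.
3. **Rotation Effect (Section 4.2).** We bound the average update-to-weight ratio for every loss in our class. We also prove that no general bound on the rotation angle can vanish with the learning rate and weight decay.
4. **Long-Memory Effect (Section 4.3).** Weight decay admits a polynomial guarantee if and only if the memory of the schedule may grow polynomially in $T$.

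Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Notation and Preliminaries

**Notation.** Weights are matrices $W\in\mathbb R^{p\times n}$ with $2\le p\le n$, and $W^i$ is the $i$-th row. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Set $w=W/\|W\|$ and $P_wX=X-\langle w,X\rangle w$. The horizon is $T\ge2$. Positive constants $c,C$ may change from line to line. They depend only on $p$ and on $B,\nu$ below.

**Losses.** We use the standard model of a weight matrix followed by a normalization layer.

**Assumption 1.** The loss $\mathcal L:\mathbb R^{p\times n}\setminus\{0\}\to[0,1]$ is $C^1$, and $\mathcal L(aW)=\mathcal L(W)$ for all $a>0$. On the unit Frobenius sphere, $\|\nabla\mathcal L(w)-\nabla\mathcal L(w')\|\le\|w-w'\|$.

Scale invariance gives $\langle\nabla\mathcal L(W),W\rangle=0$ and $\nabla\mathcal L(W)=\nabla\mathcal L(w)/\|W\|$. We measure stationarity by the Riemannian gradient norm
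$$\mathcal G(W):=\|\nabla\mathcal L(w)\|.$$

**Update maps.** For a compact SVD $M=U\Sigma V^\top$, let $\mathcal U(M)=U\phi(\Sigma/\|M\|)V^\top$, with $\mathcal U(0)=0$. Write $\psi(x)=\phi(x)/x$ for the gain applied to a singular value.

**Assumption 2.** There are $B\ge1$ and $\nu\in(0,1/2)$ such that:

- (i) $x/B\le\phi(x)\le B/\sqrt p$ for $x\in(0,1]$;
- (ii) $\psi(x)\ge\psi(x')+\nu$ whenever $0<x\le\nu$ and $1-\nu\le x'\le1$.

Part (i) implies
$$\|\mathcal U(M)\|\le B,\qquad\langle M,\mathcal U(M)\rangle\ge\|M\|/B.\tag{1}$$
Part (ii) says that small singular values are amplified more than a dominant one.

The assumption holds for $\operatorname{msign}$, where $\phi=1$. It also holds for every polynomial that is positive on $(0,1]$ and has $\phi(0)=0$ and $\phi'(0)>\phi(1)$. This includes any positive number of iterations of $(3x-x^3)/2$. It includes the iterates of Muon's quintic $3.4445x-4.7750x^3+2.0315x^5$ as well, since that quintic maps $(0,1.21]$ into itself.

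## 3 Training Algorithms and Convergence

### 3.1 Constrained Training and Its Rate

Let $\|\cdot\|_{\mathcal M}$ be the Frobenius or spectral norm, with $\|W_0\|_{\mathcal M}=R$ and $M_{-1}=0$. Given a gradient estimate $\widetilde G_t$, constrained training performs
$$
M_t=\beta M_{t-1}+(1-\beta)\widetilde G_t,\qquad
\widetilde\nabla_t=\frac{\mathcal U(\Phi_t)}{\|\mathcal U(\Phi_t)\|_{\mathcal M}},\qquad
W_{t+1}=R\,\frac{W_t-\eta R\widetilde\nabla_t}{\|W_t-\eta R\widetilde\nabla_t\|_{\mathcal M}},
\tag{2}
$$
where $0/0=0$. Taking $\Phi_t=P_{w_t}M_t$ on the Frobenius sphere gives MACRO [1]. Taking $\Phi_t=M_t$ gives MuonH [3] and its spectral version.

**Theorem 1 (Constrained rate).** *Suppose Assumptions 1 and 2(i) hold, and $\widetilde G_t$ is conditionally unbiased with variance at most $\sigma^2/R^2$. For $\eta\in(0,1)$ and $\beta\in[0,1)$, each of these methods satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal G(W_t)\le C\left(\frac1{\eta T}+\frac{\eta+1/T}{1-\beta}+\sigma\sqrt{1-\beta}\right).
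$$
*With exact gradients, fixed $\beta$ and $\eta=T^{-1/2}$, the bound is $O(T^{-1/2})$.*

This follows from standard arguments [1, 9, 16]. We include it so that both sides of the separation use the same assumptions.

### 3.2 Training with Weight Decay and Its Lower Bound

With $G_t=\nabla\mathcal L(W_t)$ and $M_{-1}=0$, the unconstrained method is
$$
\begin{aligned}
M_t&=\beta_tM_{t-1}+(1-\beta_t)G_t,&\qquad\Phi_t&=\beta'_tM_{t-1}+(1-\beta'_t)G_t,\\
O_t&=\mathcal U(\Phi_t),&W_{t+1}&=(1-\eta_t\lambda_t)W_t-\eta_tO_t.
\end{aligned}
\tag{3}
$$
A *schedule* is any prescribed sequence with $\eta_t>0$, $0\le\eta_t\lambda_t<1$ and $\beta_t,\beta'_t\in[0,1)$. It may depend on $T$ and $W_0$. Heavy-ball momentum is $\beta'=\beta$, and Nesterov momentum is $\beta'=\beta^2$.

Expand $\Phi_t=(1-\beta'_t)\sum_{s\le t}b_{ts}G_s$, so that $b_{tt}=1$ and $b_{ts}\ge0$. With $\eta_{-1}:=\|W_0\|$, define the *memory* of the schedule as
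$$
H:=1+\max_{t<T}\sum_{s<t}(t-s)\,b_{ts}\,\frac{\eta_{s-1}+\dots+\eta_{t-1}}{\eta_{s-1}}.\tag{4}
$$
Learning rates enter because rapid norm growth shrinks new gradients relative to old ones. The following bounds hold for every weight-decay sequence.

- Without momentum, $H=1$ for all learning rates.
- With fixed $\beta'\le\beta$ and non-increasing $\eta_t\le\|W_0\|$, we have $b_{ts}\le\beta^{t-s}$ and $H\le2(1-\beta)^{-3}$.
- Adding a linear warmup of any length gives $H=O((1-\beta)^{-4})$.

Our main result applies to every schedule.

**Theorem 2 (Lower bound for weight decay).** *Suppose Assumption 2 holds. Fix $T$, an initialization $W_0\ne0$ and a schedule of memory $H$. If $n\ge CH^C\log T$, there is a loss satisfying Assumption 1 on which (3) obeys*
$$
\min_{0\le t\le T}\mathcal G(W_t)\ge\frac{c}{H^C\log T}.
$$

The dependence on $T$ is sharp.

**Proposition 1 (Matching upper bound).** *Under Assumptions 1 and 2(i), method (3) with no momentum, $\lambda_t=0$ and $\eta_t=\|W_0\|/\sqrt T$ satisfies $\min_{t<T}\mathcal G(W_t)\le C/\log T$.*

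Thus the best bounded-memory schedule needs $\exp(\Theta(1/\varepsilon))$ steps to guarantee $\mathcal G\le\varepsilon$. The constraint reduces this to $O(\varepsilon^{-2})$.

The loss in Theorem 2 must depend on the schedule. For a known loss and initialization, one can simulate the constrained run and record the learning rates that reproduce it [6]. Theorem 2 shows that the feedback used in this equivalence is indispensable. For Newton–Schulz updates, however, the loss need not depend on the random seed.

**Corollary 1 (Gaussian initialization).** *Suppose also that $\phi$ is continuous with $\phi(0^+)=0$. Fix $T$ and a schedule, and compute $H$ with $\eta_{-1}=\sqrt p$. Let $W_0$ have i.i.d. $\mathcal N(0,1/n)$ entries. There are deterministic losses $\mathcal L_n$ satisfying Assumption 1 for which the bound of Theorem 2 holds with probability tending to one as $n\to\infty$.*

## 4 Effects of Removing the Constraint on Training Dynamics

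### 4.1 Radial Drift Effect: Interplay with Orthogonalization

Consider first normalized gradient descent, which has $\phi(x)=x$ and no momentum. Its update is orthogonal to the weight, so away from stationary points
$$\|W_{t+1}\|^2=(1-\eta\lambda)^2\|W_t\|^2+\eta^2.$$
Choose $\eta=\|W_0\|/\sqrt T$ and $(1-\eta\lambda)^2=1-1/T$. The iterates then stay on a sphere for every loss, and the rate is $O(T^{-1/2})$. Hence Assumption 2(ii) cannot be dropped.

Now let $w$ have two orthogonal rows, and consider the loss $-\langle E,w\rangle$. Suppose the unit target $E$ has one nonzero row, the first, which is orthogonal to $w^2$. Suppose also that $q=\langle E,w\rangle$ is small and positive. The gradient rows are $-E^1+qw^1$ and $qw^2$, and their radial components cancel. Orthogonalization enlarges the second row to unit length, which gives
$$\langle\operatorname{msign}(\nabla\mathcal L(w)),w\rangle=\|w^2\|-O(q).$$
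The norm therefore falls at first order in the step size.

The proof of Theorem 2 sustains this drift with a sequence of targets. To keep its relative steps small, a schedule must anticipate when the norm will approach zero. Its $T$ cumulative step lengths leave a gap of relative width $\Omega(1/T)$, and we steer the collapse into that gap. A large relative step is then forced within angular distance $O(\log T)$. Such a step reaches a new region, where the loss can return to its initial value. A gradient of size $1/\log T$ is thus compatible with a bounded loss.

> **Key Takeaway:** Orthogonalization lets the loss steer the weight norm. A retraction corrects this drift, whereas a prescribed schedule has to predict it.

### 4.2 Rotation Effect: Interplay with Weight Decay

Let $\theta_t=\angle(W_t,W_{t+1})$. On the Frobenius sphere, (2) gives $\sin\theta_t\le\eta$ for every loss. Under weight decay, noise-dominated models predict an equilibrium angle of order $\sqrt{\eta\lambda}$ at fixed momentum [3, 5]. The next theorem describes what holds without such a model.

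**Theorem 3 (Range of rotation).** *Run (3) with constant $\eta\le\|W_0\|_2$, constant $\lambda$, and $\beta_t=\beta'_t=\beta\in(0,1)$.*

*(i) Let $\mathcal U=\operatorname{msign}$ and $\lambda\|W_0\|_2\le1$. For every loss satisfying Assumption 1 with $G_0\ne0$,*
$$
\frac{\eta}{\|W_t\|_2}\ge\eta\lambda\quad\text{for all }t,\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\eta}{\|W_t\|_2}\le\eta\lambda+\log_2\frac1\beta.
$$

*(ii) Under Assumption 2, there is $c_\beta=c(1-\beta)^C$ with the following property. For every $T$ and $n\ge c_\beta^{-1}\log T$, some loss satisfying Assumption 1 has*
$$
\theta_t\ge c_\beta\quad\text{for }\frac{\|W_0\|}{c_\beta\eta}\le t<T,\qquad
\mathcal G(W_t)\ge\frac{c_\beta}{\log(2\|W_0\|/\eta)}\quad\text{for }t\le T.
$$

The constant $c_\beta$ is independent of $\eta$, $\lambda$ and $T$. In comparison, Theorem 1 with exact gradients gives the constrained method an error floor of $O(\eta)$.

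> **Key Takeaway:** Weight decay bounds the relative step from below, and momentum bounds its average from above. A small learning rate does not guarantee a small rotation.

### 4.3 Long-Memory Effect: Interplay with Momentum

Theorem 3(i) suggests that momentum close to one can limit the collapse. This is enough for a polynomial rate.

**Theorem 4 (Long momentum).** *Let $\mathcal U=\operatorname{msign}$, $\beta_t=\beta'_t=1-T^{-1/2}$, $\eta_t=\|W_0\|_2/\sqrt T$ and $\lambda_t=1/\|W_0\|_2$. Under Assumption 1, method (3) satisfies $\min_{t\le T}\mathcal G(W_t)\le CT^{-1/12}$.*

This schedule has $H\le2T^{3/2}$. Conversely, Theorem 2 shows that any guarantee $O(T^{-a})$ with $a>0$, uniform in $n$, requires $H=T^{\Omega(1)}$.

> **Key Takeaway:** Under weight decay, a polynomial guarantee requires memory that grows polynomially with the horizon. Under a constraint, any fixed momentum suffices.

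## 5 Conclusions

For Muon on smooth scale-invariant losses, a sphere constraint provides a guarantee that no bounded-memory schedule of learning rates and weight decay can match. The gap is exponential, and it comes from the radial drift created by orthogonalization.

These are worst-case results, and their constants are far from practical values. The hard matrices are wide, and we do not claim that typical pre-training runs collapse. The optimal dependence on momentum remains open, as does the corresponding question for AdamW.

## References

[1] K. An, J. Li, D. Goldfarb, S. Ma. Demystifying manifold constraints in LLM pre-training. arXiv:2605.04418, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] K. Wen, X. Dang, K. Lyu, T. Ma, P. Liang. Fantastic pretraining optimizers and where to find them II: Hyperball optimization. arXiv:2606.16899, 2026.

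[4] T. Xie et al. Controlled LLM training on spectral sphere. arXiv:2601.08393, 2026.

[5] A. Kosson, B. Messmer, M. Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. ICML, 2024.

[6] J. Yuan et al. HyperTransfer: Understanding the equivalence between base optimizer and Hyperball. arXiv:2609.07017, 2026.

[7] Y. Xiao et al. Hyperball may not be a free lunch. arXiv:2607.22444, 2026.

[8] A. Glentis, D. Li, M. Hong. MuonGS: Pretraining LLMs with relaxed weight-norm control. arXiv:2610.37647, 2026.

[9] K. Yang, L. Lai. Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487, 2026.

[10] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

[11] Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi, S. Kumar. Robust training of neural networks using scale invariant architectures. ICML, 2022.

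[12] Z. Li, S. Arora. An exponential learning rate schedule for deep learning. ICLR, 2020.

[13] B. Heo et al. AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights. ICLR, 2021.

[14] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[15] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.

[16] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.

[18] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[19] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry* 8, 1973.

[20] E. Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis* 19, 2009.

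## A Related Works

**Constraints and weight decay.** An et al. [1] and Yang and Lai [9] prove convergence on compact smooth manifolds. Yuan et al. [6] derive an exact correspondence between constrained and unconstrained trajectories, and Xiao et al. [7] match the two experimentally. Both use state-dependent learning rates.

The closest worst-case comparison is due to Glentis et al. [8]. They show that norm *growth* can limit constant-step Muon to a logarithmic accumulated relative step, and that weight decay and constraints both repair this. They also obtain an $O(T^{-1/2})$ rate after projecting out the radial part of the update. Our obstruction is norm *collapse*, which weight decay does not repair. To our knowledge, no complexity separation between weight decay and sphere constraints was previously known.

**Scale-invariant dynamics.** Absorbing weight decay into the learning rate is due to Li and Arora [12]. The radial effect of momentum was studied by Heo et al. [13], and our recursion (10) is a related identity for spectral updates. The first inequality of Theorem 3(i) is the known norm bound under weight decay [14, 15]. Convergence results under global smoothness, such as [14], do not conflict with Theorem 2, because a nonconstant scale-invariant loss is singular at the origin.

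**Proof techniques.** Fresh, nearly orthogonal directions are standard in oracle lower bounds [17]. Building a trajectory and then interpolating a loss through it is also established practice [18]. The energy estimate for Theorem 4 follows the Lyapunov approach of Chen et al. [15]. The new ingredients here are the sustained radial drift and its steering against the schedule.

## B Theoretical Supplementary Materials

### B.1 Proofs of Theorem 1 and Proposition 1

We repeatedly use the inequality $\|w-w'\|\le2\|W-W'\|/\|W\|$.

**Lemma 1.** *Under Assumption 1, $\mathcal G\le2$, and $\nabla\mathcal L$ is $4r^{-2}$-Lipschitz on $\{\|W\|\ge r\}$. Whenever $W$ and $W+D$ are nonzero,*
$$\mathcal L(W+D)\le\mathcal L(W)+\langle\nabla\mathcal L(W),D\rangle+8\|D\|^2/\|W\|^2.$$

*Proof.* The gradient vanishes at a minimizer on the unit sphere, so $\mathcal G\le2$. The Lipschitz bound follows from $\nabla\mathcal L(W)=\nabla\mathcal L(w)/\|W\|$. For the last claim, assume $\|W\|=1$. If $\|D\|\le1/2$, integrate the Lipschitz bound with $r=1/2$. Otherwise use $1+2\|D\|\le8\|D\|^2$. ∎

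*Proof of Theorem 1.* Rescale to $R=1$. Then $1\le\|W_t\|\le\sqrt p$ and $\|W_{t+1}-W_t\|_{\mathcal M}\le2\eta$. The true gradients therefore satisfy $\|G_{t+1}-G_t\|\le C\eta$. For $t\ge1$, the error $e_t=M_t-G_t$ obeys
$$e_t=\beta e_{t-1}+\beta(G_{t-1}-G_t)+(1-\beta)(\widetilde G_t-G_t).$$
Unrolling and using the orthogonality of martingale differences gives
$$\mathbb E\|e_t\|\le2\beta^{t+1}+\frac{C\eta}{1-\beta}+\sigma\sqrt{1-\beta}.$$
Since $P_{w_t}G_t=G_t$, both choices of $\Phi_t$ satisfy $\|\Phi_t-G_t\|\le\|e_t\|$. By (1),
$$\langle G_t,\widetilde\nabla_t\rangle\ge c\,\mathcal G(W_t)-C\|e_t\|.$$
The retraction leaves the loss unchanged, so Lemma 1 yields
$$\mathcal L(W_{t+1})\le\mathcal L(W_t)-c\eta\,\mathcal G(W_t)+C\eta\|e_t\|+C\eta^2.$$
Take expectations and sum over $t$. ∎

*Proof of Proposition 1.* Suppose $\mathcal G(W_t)>\varepsilon:=C_0/\log T$ for all $t<T$, with $C_0$ large. Since $\mathcal G\le2$, this forces $T$ to be large. Put $\rho_t=\eta_t/\|W_t\|$, so that $\rho_0=T^{-1/2}$. Let $t^*$ be the first exit time of $\rho_t$ from $[T^{-3/4},T^{-1/4}]$, capped at $T$.

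By (1) and Lemma 1, each step $t<t^*$ decreases the loss by at least $\rho_t\varepsilon/(2B)$. Hence $\sum_{t<t^*}\rho_t\le2B/\varepsilon$, and
$$\left|\log\frac{\|W_{t^*}\|}{\|W_0\|}\right|\le2B\sum_{t<t^*}\rho_t\le\frac{4B^2}{C_0}\log T<\frac14\log T.$$
Thus $t^*=T$. But then $\sum_{t<T}\rho_t\ge T^{1/4}>2B/\varepsilon$, a contradiction. ∎

### B.2 Proof of Theorem 2

We first feed a sequence of matrices $G_t$ to (3). We then construct a loss whose gradients along the resulting trajectory are a fixed positive multiple of these matrices.

#### B.2.1 Setup

**Parameters.** Set
$$
\mu=\frac1{16B^3H},\quad\delta=c_1\mu,\quad\omega=c_2\mu\delta,\quad\tau=c_3\omega\delta,\quad\xi=\mu^2\tau^3,\quad\zeta=\frac{\mu\xi}2.
$$
The small constants $c_1,c_2,c_3$ are chosen in that order. In Lemmas 2–4 and their proofs, the generic constants $c,C$ do not depend on them.

**Rescaling.** Let $\alpha_t=1-\eta_t\lambda_t$, and define
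$$
V_t=\frac{W_t}{\prod_{s<t}\alpha_s},\quad a_t=\frac{\eta_t}{\prod_{s\le t}\alpha_s},\quad S_t=\sum_{s<t}a_s,\quad r_t=\|V_t\|,\quad\rho_t=\frac{a_t}{r_t}.
$$
The schedule determines all the $S_t$ in advance. We have
$$
V_{t+1}=V_t-a_tO_t,\qquad|r_{t+1}/r_t-1|\le B\rho_t,\qquad\|w_{t+1}-w_t\|\le2B\rho_t.\tag{5}
$$

**Rows.** Left multiplication by an orthogonal matrix preserves the algorithm and Assumption 1. We may therefore assume that $W_0$ has orthogonal rows. Choose mutually orthogonal subspaces $K_1,\dots,K_p\subset\mathbb R^n$, orthogonal to those rows, each of dimension
$$N=3+\lceil2\zeta^{-2}\log(4T+4)\rceil.$$
This is possible when $n\ge CH^{24}\log T$. Let $\Pi$ be the orthogonal projector onto their sum.

Every weight, gradient and update below has its $i$-th row in $\operatorname{span}(W_0^i)\oplus K_i$. A nonzero matrix $m$ of this form has orthogonal rows, so
$$
\mathcal U(m)^i=\psi\!\left(\frac{\|m^i\|}{\|m\|}\right)\frac{m^i}{\|m\|},\tag{6}
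$$
with zero rows mapped to zero.

**Clock.** Let $u_0=0$ and $u_{t+1}=u_t+\min\{\rho_t,2\delta\}$. For $j\ge0$, let $\chi_j$ be the continuous function that equals $1$ on $[j\delta-\tau,(j+1)\delta+\tau]$, vanishes outside $(j\delta-2\tau,(j+1)\delta+2\tau)$, and is affine on the two remaining intervals. At each $u\ge0$, some $\chi_j$ equals one. At most two are nonzero, and their indices are consecutive.

**Targets.** Let $t_j$ be the first time with $u_t>j\delta-2\tau$. At that time we select a row $i_j$, by a rule given in Section B.2.4. Lemmas 2–4 hold for any rule. We then choose a unit matrix $E_j$ whose only nonzero row is row $i_j$, lying in $K_{i_j}$, such that
$$
E_j\perp w_{t_j},\ M_{t_j-1},\ E_{j-1},\qquad|\langle E_j,w_s\rangle|\le\zeta\quad\text{for all }s\le t_j.\tag{7}
$$
Here $E_{-1}=0$, and indices with equal $t_j$ are processed in increasing order.

Such a choice exists. The orthogonality conditions leave a subspace of dimension at least $N-3$. A uniform unit vector in it violates each inequality with probability at most $2e^{-(N-3)\zeta^2/2}$, and a union bound applies.

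**Gradients.** For $0\le t\le T$, set
$$
Z_t=\sum_j\chi_j(u_t)E_j,\qquad q_t=\langle Z_t,w_t\rangle,\qquad g_t=-Z_t+q_tw_t,\qquad G_t=\frac{g_t}{\Lambda_t},
$$
where
$$
\Lambda_0=\|W_0\|,\qquad\Lambda_{t+1}=\min\{\alpha_t\Lambda_t+B\eta_t,\ \|W_{t+1}\|/\mu\}.
$$
The scale $\Lambda_t$ prevents an old gradient from dominating the momentum. Note that $1\le\|Z_t\|\le\sqrt2$ and $\|Z_t-Z_s\|\le2|u_t-u_s|/\tau$. Write $y_{j,t}=\langle E_j,w_t\rangle$.

#### B.2.2 Separation of the Iterates

**Lemma 2.** *The iterates $W_0,\dots,W_T$ are nonzero, and the following hold.*

*(a) For $t<T$, $\Phi_t$ is a positive multiple of a nonzero convex combination $m_t=\sum_{s\le t}\pi_{ts}g_s$, with $\pi_{tt}\ge1/(BH)$ and $\sum_s(t-s)\pi_{ts}\le BH$.*

*(b) For $t\le T$, $|q_t|\le8B\delta$ and $1/2\le\|g_t\|\le\sqrt2$.*

*(c) If $t_j\le t<T$ and $u_t\le(j+1)\delta+\tau$, then $y_{j,t}\ge0$ and*
$$y_{j,t+1}\ge y_{j,t}+\mu\chi_j(u_t)(u_{t+1}-u_t).$$

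*Proof.* We use induction on $t$, with the additional claim $\Lambda_t\ge\eta_{t-1}$. This claim holds at $t=0$.

(a) The weights satisfy $\pi_{ts}/\pi_{tt}=b_{ts}\Lambda_t/\Lambda_s$. Moreover, $\Lambda_t\le\Lambda_s+B(\eta_s+\dots+\eta_{t-1})$. By (4) and $\Lambda_s\ge\eta_{s-1}$,
$$1-\pi_{tt}\le\sum_s(t-s)\pi_{ts}\le B(H-1)\pi_{tt}.$$
This gives both bounds. We show $m_t\ne0$ below.

(b) If $\chi_j(u_t)>0$, then $u_t-u_{t_j}<\delta+4\tau\le2\delta$. Thus no clock increment since $t_j$ was capped. By (5) and (7),
$$|y_{j,t}|\le2B(u_t-u_{t_j})\le4B\delta.\tag{8}$$
At most two targets are active, so $|q_t|\le8B\delta$. Finally, $\|g_t\|^2=\|Z_t\|^2-q_t^2$.

(c) For $t_j\le s\le t$, the shape of $\chi_j$ gives $u_s-u_{t_j}\le2\delta\chi_j(u_s)$. By (8),
$$|y_{j,s}|\le4B\delta\chi_j(u_s)\le2\mu\chi_j(u_s).$$
Since $E_j\perp E_{j\pm1}$,
$$-\langle E_j,g_s\rangle=\chi_j(u_s)-q_sy_{j,s}\ge\chi_j(u_s)/2.$$
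The terms of $m_t$ with $s<t_j$ sum to a multiple of $M_{t_j-1}$, which is orthogonal to $E_j$. Writing $\chi=\chi_j(u_t)>0$, we obtain $-\langle E_j,m_t\rangle\ge\chi/(2BH)$. Now (6), $\psi\ge1/B$ and $\|m_t\|\le2$ give
$$-\langle E_j,O_t\rangle\ge4B\mu\chi.$$
We have $y_{j,t}\ge0$, by (7) if $t=t_j$ and by induction otherwise. Hence $W_{t+1}\ne0$, and
$$
y_{j,t+1}\ge\frac{y_{j,t}+4B\mu\chi\rho_t}{1+B\rho_t}
\ge y_{j,t}+\frac{2B\mu\chi\rho_t}{1+B\rho_t}
\ge y_{j,t}+\mu\chi\min\{\rho_t,1\}.
$$

To close the induction, apply this argument with $j=\lfloor u_t/\delta\rfloor$, for which $\chi=1$. It gives $m_t\ne0$ and $\|W_{t+1}\|\ge\langle E_j,W_{t+1}\rangle\ge4B\mu\eta_t$. Therefore $\Lambda_{t+1}\ge\eta_t$. ∎

**Lemma 3.** *Let $X_t=w_t\Pi$. For $s<t\le T$,*
$$\|X_t-X_s\|\ge\frac\mu2\min\{u_t-u_s,\xi\}.$$

*Proof.* For every target $E_j$, we have $\|X_t-X_s\|\ge y_{j,t}-y_{j,s}$. If $u_t-u_s\le\xi$, take $j=\lfloor u_s/\delta\rfloor$. Then $\chi_j=1$ on $[u_s,u_t]$, and Lemma 2(c) proves the claim.

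Otherwise let $v\ge s$ be the last index with $u_v<u_t-\xi$, and take $j=\lfloor u_v/\delta\rfloor$. We have $y_{j,v}\ge y_{j,s}-\zeta$. This follows from monotonicity if $s\ge t_j$, and from (7) and $y_{j,v}\ge0$ if $s<t_j$.

If $u_t-u_v\le\tau$, Lemma 2(c) gives $y_{j,t}-y_{j,v}\ge\mu\xi$. If $u_t-u_v>\tau$, then step $v$ advances the clock by at least $\tau/2$, because $u_t-u_{v+1}\le\xi$. Apply Lemma 2(c) to step $v$ and (5) to the remaining steps, whose increments are uncapped. This gives
$$y_{j,t}-y_{j,v}\ge\mu\tau/2-2B\xi\ge\mu\xi.$$
In both cases, $y_{j,t}-y_{j,s}\ge\mu\xi-\zeta=\mu\xi/2$. ∎

#### B.2.3 Radial Drift within One Stage

Call step $t$ *small* if $\rho_t<\xi$, and *large* otherwise. Stage $j$ consists of the steps $t_j\le t<t_{j+1}$. It is *calm* if $j\ge1$, $t_{j+1}\le T$, and steps $t_j-1,\dots,t_{j+1}-1$ are all small.

**Lemma 4.** *Let stage $j$ be calm. Write $V,r$ for the values at $t_j$, and $V',r'$ for those at $t_{j+1}$. Put $A=S_{t_{j+1}}-S_{t_j}$ and $i=i_j$. Then:*

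*(a) $|r'-r|\le C\delta r$ and $\delta r/2\le A\le2\delta r$;*

*(b) $\|(V')^i\|\ge\|V^i\|-\omega A/(2\sqrt p)$;*

*(c) if $i$ is a shortest row of $V$, then $r'\le r-2\omega A$.*

*Proof.* At both endpoints of the stage, the clock overshoots its threshold by less than $\xi$. Hence $\sum\rho_t\in[\delta-\xi,\delta+\xi]$ over the stage. By (5), $r_t=r(1+O(\delta))$ throughout, which proves (a).

*Momentum tracking.* Call a step of this stage *regular* if $u_t\ge j\delta+2\tau$. The other steps have $\sum\rho_t\le5\tau$, so they move $V$ by at most $C\tau r$ in total. At a regular step, $Z_t=E_j$, and Lemma 2(c) gives
$$q_t\ge\mu(u_t-j\delta)\ge2\mu\tau.$$
At such a step we also have
$$\|g_t-g_s\|\le C\xi(t-s)/\tau\qquad\text{for every }s\le t.$$
For $s\ge t_j$, this follows from (5) and the Lipschitz bound on $Z$. For $s<t_j$, it follows from $\|g_t-g_s\|\le3$ and $\xi(t-s)\ge u_t-u_{t_j}\ge\tau$. Lemma 2(a) now gives
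$$e:=\|m_t-g_t\|\le CH\xi/\tau\le C\mu\tau^2\le C\tau q_t.$$

Drop the index $t$, and put $z=1-\|w^i\|^2$. Then
$$\langle g^i,w^i\rangle=-qz,\qquad\langle g^k,w^k\rangle=q\|w^k\|^2\quad(k\ne i).$$
Also $\|m+E_j\|\le C\delta$. For small $c_1$, it follows that $1/2\le\|m\|\le2$, that $\|m^i\|/\|m\|\ge1-\nu$, and that $\|m^k\|/\|m\|\le\nu$ for $k\ne i$. Write $\psi_i=\psi(\|m^i\|/\|m\|)\le2B$.

*The selected row.* By (6),
$$\big|\,\|m\|\langle O^i,w^i\rangle+\psi_iqz\,\big|\le\psi_ie\|w^i\|.$$
Thus $\langle O^i,w^i\rangle\le C\tau\|w^i\|$, so a regular step shortens row $i$ by at most $C\tau a_t$. Over the whole stage, the row shortens by at most $C\tau r\le Cc_3\omega A$. This proves (b) for small $c_3$.

*The other rows.* For $k\ne i$, we claim that
$$\|m\|\langle O^k,w^k\rangle\ge(\psi_i+\nu)q\|w^k\|^2-C\tau.$$
If $q\|w^k\|>e$, then $\langle m^k,w^k\rangle\ge q\|w^k\|^2-e\|w^k\|>0$, and the claim follows from (6) and Assumption 2(ii). Otherwise $\|w^k\|\le C\tau$, and the claim follows from $\|O\|\le B$.

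Summing over all rows cancels the terms containing $\psi_i$ and leaves
$$\|m\|\langle O,w\rangle\ge\nu qz-C\tau.$$
If row $i$ starts as a shortest row, then $z\ge1/2-C\delta\ge1/4$ throughout the stage. The inequality $\sqrt{1+x}\le1+x/2$ then shows that each regular step satisfies
$$
r_{t+1}\le r_t-a_t\langle O_t,w_t\rangle+\tfrac12B^2a_t\rho_t\le r_t-a_t(\nu q_t/8-C\tau).
$$
The steps with $u_t\ge(j+\frac12)\delta$ have $q_t\ge\mu\delta/2$ and $\sum\rho_t\ge\delta/4$. Therefore
$$r'\le r(1-c\mu\delta^2+C\tau).$$
Since $2\omega A\le4c_2\mu\delta^2r$ and $\tau=c_2c_3\mu\delta^2$, this proves (c) for small $c_2$. ∎

#### B.2.4 Steering the Collapse

We now specify the rows $i_j$. The construction maintains an *aim* $S^*$, the cumulative step length at which the norm is meant to vanish.

At time $t_j$, write $r=r_{t_j}$. If stage $j-1$ was calm, keep the current aim. Otherwise, including when $j=0$, choose
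$$
S^*\in S_{t_j}+\left[\frac r{2\omega},\frac r\omega\right]
\quad\text{with}\quad
\min_{0\le t\le T}|S^*-S_t|\ge\frac r{4\omega(T+2)}.
$$
This is possible because the points $S_t$ cut the interval into at most $T+2$ pieces. The midpoint of a longest piece has the required property.

Put $D=S^*-S_{t_j}$. If $r>\omega D$, let $i_j$ be a shortest row of $V_{t_j}$. Otherwise let it be a longest row.

**Lemma 5.** *If all steps in $[s,t)$ are small, then $u_t-u_s\le C\omega^{-1}\log T$.*

*Proof.* Consider a maximal block of consecutive calm stages. The aim is chosen at its start and kept throughout. We claim that every stage boundary in the block satisfies
$$r\le2\omega D,\qquad\max_i\|V^i\|\ge\frac{\omega D}{2\sqrt p}.$$
Both hold initially, since $\omega D\le r\le2\omega D$. A stage replaces $D$ by $D'=D-A$.

- Suppose $r>\omega D$. Lemma 4(c) gives $r'\le2\omega D'$. Lemma 4(a) gives $r'\ge r/2\ge\omega D'/2$, which implies the second inequality.
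- Suppose $r\le\omega D$. Lemma 4(b), applied to the longest row, preserves the second inequality. Lemma 4(a) gives $r'+2\omega A\le2r\le2\omega D$, which is the first.

In particular, $D$ stays positive. By the choice of $S^*$, it stays at least $D_0/(4(T+2))$, where $D_0$ is its value at the start of the block. On the other hand, each stage removes
$$A\ge\frac{\delta r}2\ge\frac{\delta\omega}{4\sqrt p}D.$$
The block therefore has at most $C(\delta\omega)^{-1}\log T$ stages.

Finally, every stage $j$ with $u_s\le j\delta-2\tau$ and $(j+1)\delta-2\tau<u_t$ is calm. These stages are consecutive, and there are at least $(u_t-u_s)/\delta-2$ of them. ∎

#### B.2.5 Interpolating the Loss

We use the following theorem of Wells [19]; see also [20].

> Let $(X_t,F_t,Y_t)$ be finitely many points, values and slopes in a Euclidean space, and let $L>0$. Suppose that, for all $s,t$,
> $$F_t\le F_s+\tfrac12\langle Y_s+Y_t,X_t-X_s\rangle+\tfrac L4\|X_t-X_s\|^2-\tfrac1{4L}\|Y_t-Y_s\|^2.$$
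> Then some function $F$ with $L$-Lipschitz gradient satisfies $F(X_t)=F_t$ and $\nabla F(X_t)=Y_t$ for all $t$.

Its hypothesis holds with $L=7Q$ whenever, for all $s,t$,
$$
\|Y_t-Y_s\|\le Q\|X_t-X_s\|,\qquad|F_t-F_s-\langle Y_s,X_t-X_s\rangle|\le Q\|X_t-X_s\|^2.\tag{9}
$$

**The data.** Let $h_t=\|W_t\|/\Lambda_t$. Then $h_0=1$ and
$$h_{t+1}=\max\left\{\mu,\ h_t\frac{\|w_t-\rho_tO_t\|}{1+B\rho_th_t}\right\}.$$
By induction, $\mu\le h_t\le1$ and $|h_{t+1}-h_t|\le2B\rho_t$. Take $X_t=w_t\Pi$, $Y_t=-h_tZ_t$, $F_0=0$, and
$$
F_{t+1}=\begin{cases}F_t+\langle Y_t,X_{t+1}-X_t\rangle,&\text{if step }t\text{ is small},\\0,&\text{if step }t\text{ is large}.\end{cases}
$$
Lemma 5 and (5) give $|F_t|\le C\omega^{-1}\log T$.

**Verification of (9).** Let $\ell=|u_t-u_s|$. If $\ell<\xi$, all steps between $s$ and $t$ are small. Every intermediate index $v$ then has $\|Y_v-Y_s\|\le C\ell/\tau$, and the polygonal path from $X_s$ to $X_t$ has length at most $2B\ell$. Consequently,
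$$
|F_t-F_s-\langle Y_s,X_t-X_s\rangle|=\Big|\sum_v\langle Y_v-Y_s,X_{v+1}-X_v\rangle\Big|\le C\ell^2/\tau.
$$
Lemma 3 gives $\ell\le2\|X_t-X_s\|/\mu$, so this pair satisfies (9) with $Q=C/(\tau\mu^2)$.

If $\ell\ge\xi$, Lemma 3 gives $\|X_t-X_s\|\ge\zeta$, and the uniform bounds on $F_t$ and $Y_t$ suffice. Thus (9) holds for all pairs with
$$Q=\frac{C\log T}{\omega\zeta^2}\ge1.$$

**The loss.** Let $F$ be the interpolant. Since $X_0=0$, $F_0=0$ and $\|Y_0\|\le2$, both $|F|$ and $\|\nabla F\|$ are at most $9Q$ on the unit ball. Define
$$\mathcal L(W)=\frac12+\frac1{25Q}F\!\left(\frac{W\Pi}{\|W\|}\right).$$
This function is scale-invariant and takes values in $[0,1]$. Its gradient is
$$\nabla\mathcal L(W)=\frac{P_w[\nabla F(w\Pi)\Pi]}{25Q\|W\|}.$$
The operator norm of $P_w-P_{w'}$ is at most $2\|w-w'\|$. On the unit sphere, the gradient therefore has Lipschitz constant at most $(7Q+18Q)/(25Q)=1$. Assumption 1 holds.

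At the constructed iterates, $\nabla\mathcal L(W_t)=G_t/(25Q)$. The map $\mathcal U$ ignores positive scalar factors, so running (3) on $\mathcal L$ reproduces these iterates. For every $t\le T$,
$$\mathcal G(W_t)=\frac{h_t\|g_t\|}{25Q}\ge\frac\mu{50Q}\ge\frac c{H^{27}\log T}.$$
This proves Theorem 2. ∎

### B.3 Proof of Corollary 1

Apply the construction with $pN+p$ columns, initialization $(0\mid I_p)$, and $\Pi$ projecting onto the first $pN$ columns. We call this the reference problem. Its loss depends only on the first $pN$ columns and on $\|W\|$. The same formula therefore defines a loss $\mathcal L_n$ satisfying Assumption 1 for every $n\ge pN+p$.

Write the Gaussian initialization as $(X\mid\Gamma U)$, where $X$ has $pN$ columns, $\Gamma$ is positive definite and $UU^\top=I_p$. The isometry $(X'\mid\Gamma')\mapsto(X'\mid\Gamma'U)$ commutes with the gradient and with $\mathcal U$. The run on $\mathcal L_n$ is thus isometric to the reference run started at $(X\mid\Gamma)$. By the law of large numbers, this point tends to $(0\mid I_p)$ in probability.

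The assumption on $\phi$ makes $\mathcal U$ continuous away from zero. By Lemma 2, the unperturbed reference run has nonzero $W_t$ and $\Phi_t$. Hence $\min_{t\le T}\mathcal G(W_t)$ is continuous in the initialization at $(0\mid I_p)$. Halving $c$ completes the proof. ∎

### B.4 Proof of Theorem 3

**Part (i).** Put $\alpha=1-\eta\lambda$. The inequality $\|W_{t+1}\|_2\le\alpha\|W_t\|_2+\eta$ gives $\lambda\|W_t\|_2\le1$ by induction. This is the first claim.

Let $J_t=-\langle W_t,M_t\rangle$. Since $G_t\perp W_t$, we have $J_0=0$ and
$$
J_{t+1}=-\beta\langle W_{t+1},M_t\rangle=\beta(\alpha J_t+\eta\|M_t\|_*),\qquad J_t\le\|W_t\|_2\|M_t\|_*.\tag{10}
$$
Starting from $M_0\ne0$, induction gives $M_t\ne0$, $J_{t+1}>0$ and $-\langle W_{t+1},M_t\rangle\ge\eta\|M_t\|_*$. In particular, $\|W_t\|_2\ge\eta$ for all $t$. Lemma 1 then yields $\eta\|M_t\|_*\le2\sqrt p$, so $J_t\le2\sqrt p/(1-\beta)$.

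Set $x_t=\eta/\|W_t\|_2-\eta\lambda\in[0,1]$. By (10),
$$J_{t+1}\ge\beta(1+x_t)J_t\ge\beta\,2^{x_t}J_t.$$
Hence $\sum_{1\le t<T}x_t\le T\log_2(1/\beta)+\log_2(J_T/J_1)$. Divide by $T$ and use the upper bound on $J_T$.

**Part (ii).** Here $H\le2(1-\beta)^{-3}$, and $a_t\ge\eta$ is non-decreasing. Use the construction of Section B.2, but always select a shortest row.

Suppose all steps in $[s,t)$ are small. The calm stages identified at the end of the proof of Lemma 5 cover this interval, except for two end pieces of total clock length at most $3\delta$. On each calm stage, Lemma 4 shows that $r+2\omega S$ does not increase and that $r'\le(1-\omega\delta)r$. Applying (5) to the end pieces gives
$$
r_t+2\omega(S_t-S_s)\le2r_s,\qquad r_t\le2r_se^{-\omega(u_t-u_s)}.\tag{11}
$$

By the first inequality, a large step precedes every $t>\|W_0\|/(\omega\eta)$. Fix such a $t<T$, and let $s-1$ be the last large step before it. Then
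$$r_t\le2r_s\le2(r_{s-1}+Ba_{s-1})\le4a_{s-1}/\xi\le4a_t/\xi.$$
Thus $\rho_t\ge\xi/4$, and Lemma 3 gives $\theta_t\ge\|w_{t+1}-w_t\|\ge\mu\xi/8$.

Every maximal run of small steps starts at time zero or just after a large step. Its first step $s$ therefore has $\rho_s\ge\min\{\eta/\|W_0\|,\xi/2\}$. By (11), each step $t$ of the run satisfies
$$\xi>\rho_t\ge\tfrac12\rho_se^{\omega(u_t-u_s)}.$$
So Lemma 5 holds with $\log(2\|W_0\|/\eta)$ in place of $\log T$. Section B.2.5 now gives the required loss and gradient bound. ∎

### B.5 Proof of Theorem 4

Rescale to $\|W_0\|_2=1$, and put $\gamma=T^{-1/2}$. Then $\beta=1-\gamma$ and $W_{t+1}=\beta W_t-\gamma O_t$. In this subsection, $m_t$ denotes the scalar $\|M_t\|_*$.

Suppose that $\mathcal G(W_t)\ge\varepsilon:=C_0\gamma^{1/6}$ for all $t\le T$. Since $\varepsilon\le2$, a large $C_0$ makes both $\gamma$ and $\gamma/\varepsilon$ as small as needed. All other constants below are independent of $C_0$. Section B.4 gives
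$$
\gamma\le\|W_t\|_2\le1,\qquad J_{t+1}=\beta^2J_t+\beta\gamma m_t,\qquad0\le J_t\le\|W_t\|_2m_t.
$$
In particular, $\|W_{t+1}-W_t\|_2\le2\gamma$.

**Momentum supports the norm.** Let $k=\lceil c_0\varepsilon/\gamma\rceil$ for a small constant $c_0$. Then $c_0\varepsilon\le k\gamma\le2c_0\varepsilon$ and $2k\le T/2$. Also $\|W_t\|_2\ge1/2$ for $t<2k$. We claim that
$$J_t\ge c\varepsilon^3\qquad\text{for }2k\le t\le T.$$

If $\|W_{t-1}\|_2\le1/4$, then $t>2k$ and $J_t\ge\beta(\beta+4\gamma)J_{t-1}\ge J_{t-1}$, so induction applies.

Otherwise $\|W_s\|_2\ge1/8$ for $t-2k\le s<t$. Since $\|G_{t-1}\|\ge\varepsilon/\sqrt p$, Lemma 1 gives
$$\|G_s-G_{t-1}\|\le Ck\gamma\le\|G_{t-1}\|/2$$
on this window. For $t-2k\le s<t-k$, it follows that
$$
m_s+m_{s+k}\ge\|M_{s+k}-\beta^kM_s\|=\gamma\Big\|\sum_{l=1}^k\beta^{k-l}G_{s+l}\Big\|\ge c\varepsilon^2.
$$
Therefore $J_t\ge\gamma\beta^{4k}\sum_{s=t-2k}^{t-1}m_s\ge c\varepsilon^3$, which proves the claim. Consequently,
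$$
m_t\ge c\varepsilon^3\quad(2k\le t\le T),\qquad\|W_t\|_2^{-2}\le4+C\varepsilon^{-6}m_t^2\quad(0\le t\le T).\tag{12}
$$

**Energy estimate.** We have
$$\gamma\langle G_t,O_t\rangle=\langle M_t-\beta M_{t-1},O_t\rangle\ge m_t-\beta m_{t-1}.$$
Apply Lemma 1 to $\mathcal L(W_{t+1})=\mathcal L(W_t-\gamma O_t/\beta)$ and sum. For $t<T$, this yields
$$
m_t+\gamma\sum_{s<t}m_s\le1+C\gamma^2\sum_{s\le t}\|W_s\|_2^{-2}\le C_1+C_2\gamma^2\varepsilon^{-6}\sum_{s<t}m_s^2.
$$
The second inequality uses $\gamma^2T=1$, the bound (12) for $s<t$, and $\|W_t\|_2\ge\gamma$ for the last term.

Note that $\gamma\varepsilon^{-6}=C_0^{-6}$, and take $C_0^6\ge2C_1C_2$. Induction on $t$ then gives $m_t\le C_1$ and $\frac\gamma2\sum_{s<t}m_s\le C_1$. At $t=T-1$, the lower bound in (12) implies
$$C_1\ge c\gamma T\varepsilon^3=cC_0^3\gamma^{-1/2}\ge cC_0^3.$$
This is false for sufficiently large $C_0$. Hence $\min_{t\le T}\mathcal G(W_t)\le C_0T^{-1/12}$. ∎
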